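# Positivity of Covariance Matching Estimators for Linearly Structured Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariance matching methods, such as COMET and its robust extension SESAME, fit a structured matrix to an unstructured estimate, in a metric defined by that same estimate. For a linear structure the fit is explicit, provided that the positive semi-definiteness constraint is dropped. We determine when dropping it is harmless. First, we classify the real linear spaces of complex Hermitian matrices, containing a positive definite matrix, for which the explicit fit is positive semi-definite for all data. Up to congruence they form five families, which include the persymmetric structure but, in dimension $m\ge3$, neither the Toeplitz nor the diagonal one. On these families the fit is positive definite, and Recursive-SESAME stops after one refinement. Second, we let $m$ grow with $N\sim t\,m^{3/2}$ samples. The first step is either the sample covariance matrix of Gaussian data, or Tyler's or a Student M-estimator (with fixed degrees of freedom) applied to complex elliptical data. If $t>3\sqrt3/16$, the fit is positive definite with probability tending to one for every correctly specified linear structure. For any smaller $t>0$, there are structures for which it has a negative eigenvalue with probability tending to one.

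*Keywords:* Structured scatter matrix, covariance matching, positive definiteness, Jordan algebras, high-dimensional statistics.

## 1. Introduction

Many models of array processing impose linear constraints on a covariance or scatter matrix. A classical way to exploit them is to project an unstructured estimate onto the constraint space, with weights given by the inverse of this estimate. For Gaussian data this is Browne's generalized least squares method [1], known in signal processing as the COvariance Matching Estimation Technique (COMET) [2, 3]. Mériaux, Ren, El Korso, Breloy and Forster [4] extended it to possibly misspecified Complex Elliptically Symmetric (CES) models. Their StructurEd ScAtter Matrix Estimator (SESAME) comes with a recursive version, R-SESAME.

Two implementations are compared in [4, Section 3.2]. One enforces the Positive Semi-Definite (PSD) constraint and requires a semi-definite program. The other omits it and only solves a linear system. By consistency, they agree with high probability when the dimension is fixed and the sample size grows. This leaves two questions. For which structures do they agree on every data set? For the remaining structures, how many samples are needed?

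Earlier answers concern other estimators. If the structure is a Jordan algebra, i.e., contains the identity and is closed under squaring, the Gaussian maximum likelihood estimate is explicit, and Anderson's scoring method [5] reaches it in one step from any positive definite structured matrix [6, 7]. The score matching estimator then coincides with the maximum likelihood estimator, whereas it may be indefinite for other structures [8]. For unweighted least squares and real Gaussian data, [9, Theorem 3.10] guarantees positivity when $N$ exceeds a multiple of $\kappa^2m^2$, where $\kappa$ is the condition number of the true matrix. Spectral properties of related projections are used in preconditioning [10]. To our knowledge, neither question has been answered for covariance matching, whose weights depend on the data and lie outside the structure.

In this paper, we answer the first question completely in the complex case. Being a Jordan algebra turns out to be neither necessary nor sufficient. Apart from one elementary family, the criterion is a cubic identity between the structure and its orthogonal complement. For the second question, we show that a second-order bias produces a phase transition at an explicit sample support, for the first-step estimators and the range of $(m,N)$ specified in Section 4. Its largest value over all structures is asymptotic to $(3\sqrt3/16)\,m^{3/2}$. The constant comes from the maximal variance of the degrees of a graph [11, 12].

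Section 2 sets up the problem. Section 3 contains the classification and Section 4 the high-dimensional analysis. Section 5 deals with R-SESAME, Section 6 treats common structures, and Section 7 concludes.

We write $\mathbb H_m$ for the real space of $m\times m$ Hermitian matrices, with inner product $\langle X,Y\rangle=\operatorname{Tr}(XY)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$. The transpose, conjugate transpose, adjugate and column space of $X$ are $X^T$, $X^H$, $\operatorname{adj}X$ and $\operatorname{span}X$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Background and Problem Setup

### 2.1. Data model

A *structure* is a real subspace $\mathscr L\subset\mathbb H_m$ containing a positive definite matrix. We set $P=\dim\mathscr L$ and $\mathscr Z=\mathscr L^\perp$. The space $\mathscr Z$ contains no nonzero PSD matrix.

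The observations are i.i.d. centered CES vectors $y_n=\sqrt{Q_n}\,R_{\rm e}^{1/2}u_n$, $n=1,\dots,N$. Here $R_{\rm e}\in\mathscr L$ is positive definite, and $u_n$ is uniform on the unit sphere of $\mathbb C^m$ and independent of $Q_n>0$. The first step of SESAME computes an M-estimate $S\succ0$ [13], which solves

$$S=\frac1N\sum_{n=1}^N\psi(y_n^HS^{-1}y_n)\,\frac{y_ny_n^H}{y_n^HS^{-1}y_n}.\tag{1}$$

The choice $\psi(s)=s$ gives the Sample Covariance Matrix (SCM). An assumed Student model with $\nu$ degrees of freedom gives $\psi(s)=(m+\nu)s/(\nu+s)$, and $\psi\equiv m$ gives Tyler's estimator [14].

### 2.2. SESAME without the PSD constraint

For a weight $W\succ0$, let $\langle X,Y\rangle_W=\operatorname{Tr}(W^{-1}XW^{-1}Y)$, and let $\Pi_W$ be the corresponding orthogonal projector onto $\mathscr L$. Thus

$$R=\Pi_WS\iff R\in\mathscr L\ \text{ and }\ S-R=WZW\ \text{ for some }Z\in\mathscr Z.\tag{2}$$

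The relaxed second step minimizes over $R\in\mathscr L$ the criterion

$$\kappa_1\|S-R\|_W^2+\kappa_2\langle W,S-R\rangle_W^2,\qquad \kappa_1>0,\quad\kappa_1+m\kappa_2>0.\tag{3}$$

The coefficients of [4] satisfy these inequalities, and COMET corresponds to $\kappa_2=0$. As in the practical implementation of [4], SESAME takes $W=S$, and R-SESAME takes for $W$ the previous fit. We define

$$\Phi(S)=\Pi_SS.$$

**Lemma 1.** If $W=S$, the minimizer of (3) is a positive multiple of $\Phi(S)$. If $W\in\mathscr L$, it is $\Pi_WS$.

*Proof.* The criterion is strictly convex, with stationarity equation
$$\kappa_1(\Pi_WS-R)+\kappa_2\langle W,S-R\rangle_W\,\Pi_WW=0.$$
If $W\in\mathscr L$, it is solved by $\Pi_WS$. If $W=S$, it is solved by $\frac{\kappa_1+m\kappa_2}{\kappa_1+\tau\kappa_2}\Phi(S)$, where $\tau=\|\Phi(S)\|_S^2\in[0,m]$. ∎

We call $\mathscr L$ *safe* if $\Phi(S)\succeq0$ for all $S\succ0$. Equivalently, the constrained and relaxed versions of SESAME always coincide.

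A *congruence* by an invertible $T$ replaces $(\mathscr L,\mathscr Z,S)$ by $(T\mathscr LT^H,\,T^{-H}\mathscr ZT^{-1},\,TST^H)$. It replaces $\Phi(S)$ by $T\Phi(S)T^H$, and so preserves safety.

## 3. Structures with a Redundant PSD Constraint

Table 1 lists five families. In types I–IV, only the leading $p\times p$ block $R_{11}$ is constrained, with $1\le p\le m$. In types II–IV this block ranges over the fixed points of an involution $\theta$ of $\mathbb H_p$. We set $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$.

| Type | Constraint | $\theta(X)$ |
|---|---|---|
| I, spherical | $R_{11}\in\mathbb R I_p$ | |
| II, two-block | $R_{11}$ is block diagonal with two blocks | $DXD$, $D=\operatorname{diag}(I_{p_1},-I_{p_2})$ |
| III, real | $R_{11}$ is real | $X^T$ |
| IV, quaternionic | $R_{11}=JR_{11}^TJ^T$, $p$ even | $JX^TJ^T$ |
| V, star | $[R]_{1,j}=0$ for $j\in\mathcal I_0$, and $[R]_{1,j}\in\mathbb R$ for $j\in\mathcal I_1$ | |

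Table 1: The five families. The sets $\mathcal I_0,\mathcal I_1\subset\{2,\dots,m\}$ are disjoint.

### 3.1. Necessary conditions

**Lemma 2.** Let $\mathscr L$ be safe, and let the columns of $E$ form a basis of the kernel of a singular PSD matrix $R\in\mathscr L$. Then, for every invertible $Z\in\mathscr Z$, the matrix $E^HZ^{-1}E$ is neither positive definite nor negative definite.

*Proof.* Suppose otherwise. Changing the sign of $Z$, we may assume $E^HZ^{-1}E\succ0$. Take coordinates with $R=\operatorname{diag}(I,0)$. The lower diagonal block of $Z^{-1}$ is positive definite, so $Z_{11}$ is invertible and its Schur complement is positive definite. A block-triangular congruence fixing $R$ makes $Z$ block diagonal. After scaling $Z$ and applying a block-diagonal congruence, we have
$$R=\operatorname{diag}(I_k,0),\qquad Z=\operatorname{diag}(\zeta_1,\dots,\zeta_k,I),\qquad 0<|\zeta_j|<1/4.$$
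Let $s_j=2/(1+\sqrt{1-4\zeta_j})$ and $S=\operatorname{diag}(s_1,\dots,s_k,I)$. Then $S-SZS=R$.

The differential of $X\mapsto X-XZX$ at $S$ multiplies entry $(j,l)$ by $1-z_j-z_l$, where $SZ=\operatorname{diag}(z_j)$. For $j\le k$ we have $z_j<1/2$ and $z_j\ne0$, while $z_j=1$ for $j>k$. Hence no multiplier vanishes.

Take $R_0\succ0$ in $\mathscr L$. By the inverse function theorem, for small $\epsilon>0$ there is $S'\succ0$ with $S'-S'ZS'=R-\epsilon R_0$. By (2), $\Phi(S')=R-\epsilon R_0$, which is not PSD. ∎

The next lemma is a standard observation on spaces of bounded rank, going back to Flanders [15].

**Lemma 3.** Let $Z_0=\operatorname{diag}(A_0,0)$, with $A_0$ invertible, have maximal rank in a real space of Hermitian matrices. Then every element of this space has the form

$$Z=\begin{pmatrix}A&B\\B^H&0\end{pmatrix},\qquad B^H\operatorname{adj}(A)\,B=0.\tag{4}$$

*Proof.* Let $D$ be the lower diagonal block of $Z$. For small $t$, the Schur complement $tD-t^2B^H(A_0+tA)^{-1}B$ of $Z_0+tZ$ vanishes, so $D=0$. The Schur complement of $Z$ itself vanishes whenever $A$ is invertible, and such $Z$ are dense. ∎

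The central step is proved in Appendix A.

**Lemma 4.** Let $\mathscr L$ be safe, with $P\ge2$, and suppose that $\mathscr Z$ contains an invertible matrix. Then $\mathscr L$ is congruent to a structure of type II, III or IV with $p=m$.

### 3.2. Classification

**Theorem 1.** For a structure $\mathscr L$, the following are equivalent.

(a) $\Phi(S)\succeq0$ for all $S\succ0$.

(b) $\Phi(S)\succ0$ for all $S\succ0$.

(c) Either $\mathscr L$ is congruent to a structure of type I, or
$$\operatorname{Tr}\big((RZ)^3\big)=0\quad\text{for all }R\in\mathscr L,\ Z\in\mathscr L^\perp.\tag{5}$$

(d) $\mathscr L$ is congruent to a structure of Table 1.

*Proof.* Identity (5) is invariant under congruence, and (b) clearly implies (a).

**• (d) implies (c).** In types II–IV, $Z=\operatorname{diag}(A,0)$ with $\theta(A)=-A$. Therefore
$$\operatorname{Tr}\big((R_{11}A)^3\big)=\operatorname{Tr}\big((\theta(R_{11})\theta(A))^3\big)=-\operatorname{Tr}\big((R_{11}A)^3\big).$$
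In type V, the matrix $RZ$ has rank at most two and trace zero. In both cases (5) follows.

**• (c) implies (b).** In types I–IV, congruence by $\begin{pmatrix}I&0\\ *&I\end{pmatrix}$ preserves $\mathscr L$, so we may assume $S=\operatorname{diag}(S_1,S_2)$. By (2),

$$\Pi_{\operatorname{diag}(W_1,W_2)}S=\operatorname{diag}(\Pi'_{W_1}S_1,\,S_2),\tag{6}$$

where $\Pi'$ projects onto the structure of the leading block. In type I, $\Pi'_{S_1}S_1=\frac{\operatorname{Tr}S_1^{-1}}{\operatorname{Tr}S_1^{-2}}I$, which gives (b).

Now assume (5). Differentiating in $R$ gives $ZRZRZ\in\mathscr Z$. Differentiating this expression in $Z$, in the direction $(ZR)^{2k}Z$, gives $3(ZR)^{2k+2}Z$. By induction,

$$(ZR)^{2k}Z\in\mathscr Z\qquad\text{for all }k\ge0,\ R\in\mathscr L,\ Z\in\mathscr Z.\tag{7}$$

Given $S$, apply a congruence so that $S=I$. Then $R=\Phi(I)$ commutes with $Z=I-R\in\mathscr Z$. Choose a real polynomial $f$ with $f(0)=1$ that vanishes at the nonzero eigenvalues of $(ZR)^2$. Then $f((ZR)^2)Z$ is the orthogonal projector onto $\ker R$. It is PSD and lies in $\mathscr Z$, so it is zero.

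Thus $\Phi(S)$ is never singular. The map $\Phi$ is continuous on the connected cone of positive definite matrices and fixes those in $\mathscr L$. This gives (b).

**• (a) implies (c).** We may assume $\mathscr Z\ne0$. Take any $R_0\succ0$ in $\mathscr L$ and any $Z_0\in\mathscr Z$ of maximal rank $\rho$. Normalize to $R_0=I$ and $Z_0=\operatorname{diag}(A_0,0)$. As $Z_0$ is traceless, $\rho\ge2$. By (4), $\mathscr L$ contains $\operatorname{diag}(0,\mathbb H_{m-\rho})$. Let $\mathscr A$ be the space of the blocks $A$ in (4), and set
$$\mathscr L_0=\mathscr A^\perp=\{X\in\mathbb H_\rho:\operatorname{diag}(X,0)\in\mathscr L\}\ni I_\rho.$$

We claim that $\mathscr L_0$ is safe. Write $\Phi_0$ for its fitting map. For $S=\operatorname{diag}(S_1,tI)$, the blocks $R_{11},R_{12}$ of $\Phi(S)$ minimize
$$\|S_1-R_{11}\|_{S_1}^2+2t^{-1}\operatorname{Tr}(R_{12}^HS_1^{-1}R_{12}),$$
because the lower diagonal block is free. Compare with the feasible pair $(\Phi_0(S_1),0)$. As $t\to0$, we get that $R_{12}\to0$, that $R_{11}$ stays bounded, and that each of its limit points minimizes $\|S_1-X\|_{S_1}$ over $\mathscr L_0$. Hence $\Phi_0(S_1)=\lim R_{11}\succeq0$.

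There are three cases.

1. If $\rho=2$, then $\operatorname{Tr}A_0^3=0$, since $A_0$ is traceless.
2. If $\rho\ge3$ and $\dim\mathscr L_0\ge2$, Lemma 4 applies to $\mathscr L_0$. Thus $\mathscr L_0$ satisfies (5), and again $\operatorname{Tr}A_0^3=0$.
3. If $\rho\ge3$ and $\mathscr L_0=\mathbb RI$, then $\mathscr A$ consists of all traceless matrices. We show that $\mathscr L$ is of type I.

In the third case, consider the $A\in\mathscr A$ for which $\det(A-tA_0)$ has $\rho$ distinct real roots. They form an open set. It is nonempty: if $A_0=\operatorname{diag}(a_j)$, then, as $\rho\ge3$, there are distinct $t_j$ with $\sum t_ja_j=0$, and we may take $A=\operatorname{diag}(t_ja_j)$.

For $A$ in this set, the null vectors $x_j$ of the matrices $A-t_jA_0$, where $t_j$ are the roots, form a basis of $\mathbb C^\rho$. Moreover, $\operatorname{adj}(A-t_jA_0)$ is a nonzero multiple of $x_jx_j^H$. Applying (4) to $Z-t_jZ_0$ gives $B^Hx_j=0$ for all $j$. Hence $B$ vanishes on an open subset of $\mathscr Z$, and so everywhere. This is type I.

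Consequently, if $\mathscr L$ is not congruent to type I, then $\operatorname{Tr}((R_0Z_0)^3)=0$ on a nonempty open subset of $\mathscr L\times\mathscr Z$. This proves (5).

**• (a) and (5) imply (d).** It remains to determine the blocks $B$ in cases 1 and 2. This is done in Appendix B. ∎

Since (5) is a polynomial identity, a single pair $(R,Z)$ drawn from a density on $\mathscr L\times\mathscr Z$ decides it with probability one.

## 4. Asymptotic Analysis

We now consider arbitrary structures. The structure, the matrix $R_{\rm e}$ and the law of $Q_n$ may all depend on $m$. We make one of the following assumptions.

- **(H1)** The data are complex Gaussian and $S$ is the SCM.
- **(H2)** The data follow any centered CES law, and $0\le\psi\le m+\nu$ for a fixed $\nu\ge0$. Almost surely, (1) has a positive definite solution $S$, unique up to scale.

Assumption (H2) covers Tyler's estimator and the Student M-estimator, whether or not the Student model is correct [13].

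### 4.1. Critical sample support

Let $B_1,\dots,B_P$ be an orthonormal basis of the whitened structure $R_{\rm e}^{-1/2}\mathscr LR_{\rm e}^{-1/2}$, and let $\Pi$ be the Euclidean projector onto this space. Define

$$\Xi=\sum_{a=1}^PB_a^2,\qquad N_*=-2\,\lambda_{\min}(\Pi\,\Xi).\tag{8}$$

Neither quantity depends on the basis, and $N_*$ may be negative.

Let $K$ be the positive multiple of $R_{\rm e}^{1/2}S^{-1}R_{\rm e}^{1/2}$ for which $\operatorname{Tr}K=\operatorname{Tr}K^2$. Set
$$G=K-K^2,\qquad\varepsilon=\|K-I\|,\qquad v=\frac{\|G\|_F^2}{m^2-1}.$$
The following lemma is proved in Appendix C.

**Lemma 5.** Under (H1) or (H2), let $m\to\infty$ with $m/N\to0$ and $N\le m^2$. Then $\varepsilon=O_P(\sqrt{m/N})$ and $Nv\to1$ in probability.

**Theorem 2.** Under the assumptions of Lemma 5, there are random scalars $\alpha>0$ such that

$$\Big\|\alpha R_{\rm e}^{-1/2}\Phi(S)R_{\rm e}^{-1/2}-I-2v\,\Pi\,\Xi\Big\|=O_P\Big(\sqrt{\tfrac mN}+\sqrt{\tfrac{m^2P}{N^3}}\Big).\tag{9}$$

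If, in addition, $m^2P/N^3\to0$, then
$$\limsup N_*/N<1\ \Longrightarrow\ \Pr(\Phi(S)\succ0)\to1,$$
$$\liminf N_*/N>1\ \Longrightarrow\ \Pr(\Phi(S)\succeq0)\to0.$$

*Proof.* By congruence we take $R_{\rm e}=I$. The law of $K$ is invariant under unitary conjugation. Conditionally on its eigenvalues, we can therefore write $K=U\Lambda U^H$, with $\Lambda$ fixed and $U$ Haar distributed. By Lemma 5 we may assume $\varepsilon\le1/8$.

**• Expansion.** The matrix $\Phi(K^{-1})=I+\Delta$ is a positive multiple of $\Phi(S)$. By (2), $\Pi(K\Delta K)=\Pi G$. With $D=K-I$, we have $G=-D-D^2$ and
$$KXK=X-(GX+XG)+(DXD-D^2X-XD^2).$$
On $\mathscr L$ with the Frobenius norm, the operator $\Gamma:X\mapsto\Pi(GX+XG)$ has norm at most $9\varepsilon/4$. The last term contributes an operator of norm at most $3\varepsilon^2$. A Neumann series gives

$$\|\Delta-\Pi G-\Gamma(\Pi G)\|_F\le C\varepsilon^2\|\Pi G\|_F.\tag{10}$$

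**• Conditional means.** The matrix $G$ is traceless, and unitary conjugation acts irreducibly on traceless Hermitian matrices. Hence $\mathbb EG=0$ and
$$\mathbb E[\langle G,X\rangle G]=v\Big(X-\frac{\operatorname{Tr}X}mI\Big).$$
Since $\Pi I=I$, summing over the basis gives

$$\mathbb E\|\Pi G\|_F^2=(P-1)v,\qquad \mathbb E\,\Gamma(\Pi G)=2v\,(\Pi\,\Xi-I/m).\tag{11}$$

**• Fluctuations.** A real function of $U$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cms^2/L^2}$ [16, Theorem 5.17]. The unit sphere of $\mathbb C^m$ has a $1/4$-net with at most $9^{2m}$ points, on which $\max|a^HMa|\ge\|M\|/2$ for every Hermitian $M$ [17]. Thus every $L$-Lipschitz Hermitian-valued function $M(U)$ satisfies $\|M-\mathbb EM\|\le CL$ with probability at least $1-e^{-m}$.

The map $U\mapsto G$ is $3\varepsilon$-Lipschitz. Therefore $\|\Pi G\|\le C_0\varepsilon$ outside an event of probability $e^{-m}$, for an absolute constant $C_0$.

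Let $Y$ be the Frobenius projection of $\Pi G$ onto the convex set $\{X\in\mathbb H_m:\|X\|\le C_0\varepsilon\}$. This projection is nonexpansive, so $U\mapsto\Pi(GY+YG)$ is $C\varepsilon^2$-Lipschitz. It equals $\Gamma(\Pi G)$ outside the exceptional event, and both matrices always have norm at most $C\sqrt m\,\varepsilon^2$. Their means thus differ by at most $C\sqrt m\,e^{-m}\varepsilon^2$. Since $v\le C\varepsilon^2$, we obtain
$$\|\Gamma(\Pi G)-2v\,\Pi\,\Xi\|\le C\varepsilon^2$$
with probability at least $1-2e^{-m}$.

Finally, (11) gives $\|\Pi G\|_F=O_P(\sqrt{Pv})$. Combining these bounds with (10) and Lemma 5 proves (9). The last assertions follow from $\lambda_{\min}(I+2v\,\Pi\,\Xi)=1-vN_*$ and $Nv\to1$. ∎

### 4.2. Least favorable structures

We use the following result of Bell [11] and Caro and Yuster [12]: the largest variance of the degree sequence of a simple graph on $n$ vertices is $(27/256+o(1))\,n^2$.

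**Theorem 3.** For every structure and every positive definite $R_{\rm e}\in\mathscr L$,
$$N_*\le\min\Big\{\sqrt{mP},\ \frac{3\sqrt3}{16}\,m^{3/2}\Big\}.$$
Moreover, there are structures with $R_{\rm e}=I$ and $N_*\ge\frac{3\sqrt3}{16}m^{3/2}-O(m)$.

*Proof.* Take $R_{\rm e}=I$, and put $\Xi_0=\Xi-(P/m)I$.

**• Upper bounds.** For a unit vector $a$, the reflection $Y=2\Pi(aa^H)-aa^H$ satisfies $\|Y\|_F=1$ and $\operatorname{Tr}Y=1$. Hence
$$2a^H(\Pi\,\Xi)a=\langle Y,\Xi_0\rangle+P/m+a^H\Xi a\ge-\|\Xi_0\|_F,$$
so that $N_*\le\|\Xi_0\|_F$.

Work in an orthonormal eigenbasis of $\Xi$, and set $\omega_{jk}=\sum_a|[B_a]_{j,k}|^2$. These numbers are symmetric in $(j,k)$. They lie in $[0,1]$, since the same sum over an orthonormal basis of $\mathbb H_m$ equals one. The eigenvalues of $\Xi$ are $\xi_j=\sum_k\omega_{jk}\in[0,m]$, and their sum is $P$. This gives $\|\Xi_0\|_F^2\le\|\Xi\|_F^2\le mP$.

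Next, form a random graph with $m$ classes of $n$ vertices, joining vertices of classes $j$ and $k$ independently with probability $\omega_{jk}$. As $n\to\infty$, with probability tending to one, all degrees in class $j$ are $n\xi_j+o(n)$. The degree variance is then $n^2\|\Xi_0\|_F^2/m+o(n^2)$. The cited bound yields $\|\Xi_0\|_F^2\le27m^3/256$.

**• Sharpness.** Let $p=\lfloor3m/4\rfloor$, $q=m-1-p$ and $\gamma=\sqrt{pq/(p+q)}$. Consider

$$\mathscr L=\Big\{\operatorname{diag}(r,X,bI_q):\ X\in\mathbb H_p,\ b\in\mathbb R,\ r=b+\gamma\big(b-\tfrac1p\operatorname{Tr}X\big)\Big\}.\tag{12}$$

This space contains $I$. Within the space of all matrices $\operatorname{diag}(r,X,bI_q)$, it is the hyperplane orthogonal to
$$Z=\operatorname{diag}\Big(1,\frac\gamma pI_p,-\frac{1+\gamma}qI_q\Big),\qquad\|Z\|_F^2=2+O(m^{-1/2}).$$
It follows that
$$\Xi=\operatorname{diag}(1,pI_p,q^{-1}I_q)-\frac{Z^2}{\|Z\|_F^2},\qquad \Pi\,\Xi=\Xi-\frac{\langle\Xi,Z\rangle}{\|Z\|_F^2}Z.$$
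Since $\langle\Xi,Z\rangle=\gamma p+O(1)$, we get $[\Pi\,\Xi]_{1,1}=-\gamma p/2+O(m)$. Finally, $\gamma p=\frac{3\sqrt3}{16}m^{3/2}+O(\sqrt m)$. ∎

**Corollary 1.** Assume (H1) or (H2), and let $m\to\infty$.

1. If $N\sim t\,m^{3/2}$ with $t>3\sqrt3/16$, then $\Pr(\Phi(S)\succ0)\to1$ for every sequence of structures and true matrices.
2. If $N\sim t\,m^{3/2}$ with $0<t<3\sqrt3/16$, then $\Pr(\Phi(S)\succeq0)\to0$ for the structures (12) with $R_{\rm e}=I$.
3. If $P=O(m)$, $N/m\to\infty$ and $N\le m^2$, then $\Pr(\Phi(S)\succ0)\to1$, whatever the condition number of $R_{\rm e}$.

*Proof.* In each case $m^2P/N^3\to0$, so Theorems 2 and 3 apply. ∎

## 5. Recursive SESAME

By Lemma 1, relaxed R-SESAME starts from a positive multiple $R^{(1)}$ of $\Phi(S)$. As long as the iterates are positive definite, it continues with $R^{(k+1)}=\Pi_{R^{(k)}}S$. This is Anderson's scoring iteration [5], applied to $S$. Its one-step termination is known for Jordan algebras [6]. The same conclusion holds for every safe structure.

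**Theorem 4.** If $\mathscr L$ is safe, then for every $S\succ0$ all the iterates are positive definite, and $R^{(k)}=R^{(2)}$ for all $k\ge2$.

*Proof.* By Theorem 1, $R^{(1)}\succ0$, and it suffices to treat Table 1.

**• Types I–IV.** Take $S$ block diagonal and use (6). For every positive definite $W_1$ in the structure of the leading block, (2) gives
$$\Pi'_{W_1}S_1=\frac{\operatorname{Tr}S_1}pI\quad\text{(type I)},\qquad \Pi'_{W_1}S_1=\frac{S_1+\theta(S_1)}2\quad\text{(types II–IV)}.$$
The second formula holds because $\theta$ changes the sign of $W_1^{-1}(S_1-\theta(S_1))W_1^{-1}$. Both matrices are positive definite and independent of $W_1$.

**• Type V.** Apply a congruence so that $\Phi(S)=I$. Then $Z=S^{-1}-S^{-2}\in\mathscr Z$ has trace zero and rank at most two. If $Z=0$, then $S=I$ and the claim is clear. Otherwise, in an eigenbasis of $S$,
$$Z=\operatorname{diag}(\lambda,-\lambda,0),\qquad S=\operatorname{diag}(s_1,s_2,I).$$
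Differentiating (5) in $Z$ at $R=I$ gives $Z^2\in\mathscr L$. Hence $\bar S=\operatorname{diag}(\bar s,\bar s,I)$, with $\bar s=(s_1+s_2)/2$, is a positive definite element of $\mathscr L$. For both $W=I$ and $W=\bar S$, the matrix $W^{-1}(S-\bar S)W^{-1}$ is a multiple of $Z$. By (2), $R^{(2)}=R^{(3)}=\bar S$. ∎

## 6. Special Cases

**Corollary 2.** The persymmetric structure is safe for all $m$. For $m\ge3$, the Toeplitz and circulant structures are not safe, and neither is the banded structure $\{R:[R]_{j,l}=0\text{ for }|j-l|>k\}$ when $0\le k\le m-3$.

*Proof.* Persymmetric Hermitian matrices are unitarily congruent to real symmetric ones, which form type III.

For the Toeplitz structure, (5) fails at $R=I$ and $Z=\operatorname{diag}(1,-2,1,0,\dots,0)$. In type I, either $P=1$ or the elements of $\mathscr Z$ share a null vector. Neither holds here, as $\mathscr Z$ contains all traceless diagonal matrices.

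A banded structure with $k\le m-3$ is a proper subspace of $\mathbb H_m$ and contains rank-one matrices summing to $I$. It is therefore not congruent to type I. For $k=0$, (5) fails at $R=I$ when $Z$ is the adjacency matrix of a triangle. For $k\ge1$, let $Z\in\mathscr Z$ be the adjacency matrix of the path $(k+2,\,1,\,k+3,\,2)$. Then $[Z^3]_{2,k+2}=1$, so $Z^3\notin\mathscr Z$ and (7) fails. Circulant matrices are congruent to diagonal ones, which is the case $k=0$. ∎

For example, with the Toeplitz structure,
$$S=\begin{pmatrix}9&0&3\\0&1&0\\3&0&9\end{pmatrix}\quad\text{gives}\quad\Phi(S)=\frac1{23}\begin{pmatrix}27&0&-39\\0&27&0\\-39&0&27\end{pmatrix}.$$
This follows from (2) with $Z=\frac2{23}\operatorname{diag}(1,-2,1)$. The fit has the eigenvalue $-12/23$.

The diagonal structure with $m\ge3$ is a Jordan algebra and is not safe. Conversely, the single constraint $[R]_{1,2}=0$ defines a safe structure which, for $m\ge3$, is not closed under squaring.

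For an unsafe structure, failure has positive probability at every sample size for which $S\succ0$ is almost surely defined, provided that $S$ is affine equivariant and the data have an everywhere positive density. Indeed, the set of failing $S$ is open and nonempty, so countably many congruent copies of it cover the positive definite cone. The preimage of one copy has positive Lebesgue measure. By equivariance, so does the preimage of the set itself.

## 7. Conclusion

For complex linear structures, the PSD constraint of SESAME is redundant on all data exactly for the five families of Table 1, up to congruence. On these families one refinement completes R-SESAME. For general structures, and in the regime of Theorem 2, positivity is governed by the explicit quantity $N_*$, whose worst value is asymptotic to $(3\sqrt3/16)\,m^{3/2}$. This analysis does not cover $N$ proportional to $m$, nor the later iterates of R-SESAME on unsafe structures.

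## 8. Appendices

### 8.1. Appendix A: proof of Lemma 4

Assume $I\in\mathscr L$. Let $d$ be the smallest nullity of a singular PSD element of $\mathscr L$. Since $P\ge2$, we have $d<m$.

Call *minimal kernel* the kernel of a PSD element of nullity $d$, and *minimal range* the column space of a PSD element of rank $d$. Distinct minimal kernels intersect trivially, as is seen by adding the two matrices. A *frame* is a matrix $E$ whose columns form a basis of a minimal kernel, and such that $E^HXE$ is scalar for all $X\in\mathscr L$.

**Step 1: orthonormal bases of minimal kernels are frames.** Let $E$ be such a basis of $\ker R$. The $d$ small eigenvalues of $R+tX$ are $t\lambda_j(E^HXE)+o(t)$. If $E^HXE$ were not scalar, the least eigenvalue $\lambda$ of $R+tX$ would have multiplicity less than $d$ for small $t>0$. Then $R+tX-\lambda I$ would contradict the definition of $d$.

It follows that any basis $E$ of a minimal kernel is a frame as soon as $E^HR_0E$ is scalar for one $R_0\succ0$ in $\mathscr L$.

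**Step 2: from ranges to kernels.** Let $R_0\succ0$ and $X$ be in $\mathscr L$, and let $\lambda=\lambda_{\max}(R_0^{-1}X)$. The matrix $\lambda R_0-X$ is singular and PSD, so $\lambda$ has multiplicity at least $d$. In particular,

$$\text{if }d\ge2,\text{ no element of }\mathscr L\text{ has exactly one positive eigenvalue.}\tag{13}$$

If $X=VV^H$, where $V$ has $d$ independent columns, the same argument gives $V^HR_0^{-1}V=\lambda I$. It also shows that $R_0^{-1}V$ spans $\ker(\lambda R_0-X)$. Thus $R_0^{-1}V$ is a frame. Consequently, distinct minimal ranges also intersect trivially.

**Step 3: from kernels to ranges.** Fix a frame $E$, and put $F=E^HZ^{-1}E$ for invertible $Z\in\mathscr Z$. If $d=1$, Lemma 2 gives $F=0$.

Let $d\ge2$. The matrix $F$ is invertible exactly when the compression of $Z$ to $(\operatorname{span}E)^\perp$ is invertible. If all such compressions of elements of $\mathscr Z$ were singular, Lemma 3 would give $y\ne0$ with $y^HZy=0$ throughout $\mathscr Z$. Then $yy^H\in\mathscr L$, contrary to (13). So $Z$ and $F$ are both invertible on a dense open subset of $\mathscr Z$, whose elements we call *generic* for $E$.

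For traceless $D\in\mathbb H_d$, we have $EDE^H\in\mathscr Z$. Whenever $F^{-1}+D$ is invertible, so is $Z+EDE^H$, and
$$E^H(Z+EDE^H)^{-1}E=(F^{-1}+D)^{-1}.$$
If $\operatorname{Tr}F^{-1}\ne0$, we could make this matrix a nonzero scalar, contrary to Lemma 2. Thus $\operatorname{Tr}F^{-1}=0$ for generic $Z$. Differentiating in all directions of $\mathscr Z$ gives $Z^{-1}EF^{-2}E^HZ^{-1}\in\mathscr L$. Hence $Z^{-1}\operatorname{span}E$ is a minimal range for generic $Z$.

For $d=2$, the equation $\operatorname{Tr}F^{-1}=0$ is equivalent to $\operatorname{Tr}F=0$. So, for $d\le2$, we have $\operatorname{Tr}F=0$ for all invertible $Z$. Differentiation gives

$$Z^{-1}EE^HZ^{-1}\in\mathscr L\qquad(d\le2).\tag{14}$$

**Step 4: minimal kernels and minimal ranges each span $\mathbb C^m$.** Let $\mathcal N$ and $\mathcal N'$ be their respective spans. Step 2 gives $R_0^{-1}\mathcal N'\subset\mathcal N$ for all $R_0\succ0$ in $\mathscr L$. Step 3 and continuity give $Z^{-1}\mathcal N\subset\mathcal N'$ for all invertible $Z\in\mathscr Z$. By dimension, both inclusions are equalities, and $R_0=I$ gives $\mathcal N=\mathcal N'$. This nonzero subspace is invariant under $\mathscr L+\mathscr Z=\mathbb H_m$, so it is $\mathbb C^m$.

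**Step 5: $d\le2$.** Suppose $d\ge3$. By Step 4 there are frames $E_1,E_2$ with distinct spans $\mathcal E_1,\mathcal E_2$. Take $Z$ generic for both, and let $Z'=E_1DE_1^H$ with $D$ traceless of rank two.

For small $t\ne0$, both $Z^{-1}\mathcal E_2$ and $(Z+tZ')^{-1}\mathcal E_2$ are minimal ranges. Since $d>2$, the first contains a nonzero vector annihilated by $Z'$. This vector also lies in the second, so the two ranges coincide. Therefore
$$Z'Z^{-1}\mathcal E_2\subset\mathcal E_1\cap\mathcal E_2=\{0\}.$$
Varying $D$ gives $E_1^HZ^{-1}E_2=0$, on an open set of $Z$.

Differentiating this identity gives $x^HZ''y=0$ for all $Z''\in\mathscr Z$, $x\in Z^{-1}\mathcal E_1$ and $y\in Z^{-1}\mathcal E_2$. Thus $xy^H+yx^H\in\mathscr L$. Nonzero such $x,y$ are independent, so this matrix has exactly one positive eigenvalue, contrary to (13).

**Step 6: the involution.** Let $\mathscr M$ be the real span of the matrices $EE^H$ over all frames. Let $\mathscr L_1$ be the real span of the PSD elements of $\mathscr L$ of rank $d$. By Step 2 and (14),
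$$R_0^{-1}\mathscr L_1R_0^{-1}\subset\mathscr M,\qquad Z^{-1}\mathscr MZ^{-1}\subset\mathscr L_1,$$
and both inclusions are equalities by dimension.

By Step 4, $\mathscr L_1$ contains a positive definite matrix. After a further congruence we may assume $I\in\mathscr L_1$. Then $\mathscr M=\mathscr L_1\ni I$, and the equalities give $R_0^2\in\mathscr L$ and $Z^2\in\mathscr L$. These polynomial relations extend to all $R\in\mathscr L$ and $Z\in\mathscr Z$. Also $RZ+ZR\in\mathscr Z$, because $\langle RZ+ZR,R'\rangle=\langle Z,RR'+R'R\rangle=0$ for $R'\in\mathscr L$.

Consequently, $\theta(R+Z)=R-Z$ is a linear involution of $\mathbb H_m$ that preserves squares. Every linear bijection of $\mathbb H_m$ that preserves squares has the form $X\mapsto UXU^H$ or $X\mapsto UX^TU^H$, with $U$ unitary [18].

In the first case $U^2$ is scalar, which gives type II. In the second case $U^T=\pm U$. A symmetric unitary matrix factors as $VV^T$, and a skew-symmetric one as $VJV^T$, with $V$ unitary [19]. These give types III and IV. ∎

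### 8.2. Appendix B: end of the proof of Theorem 1

We keep the notation of the proof of Theorem 1, and write $(A,B)$ for the matrix (4). We assume that $\mathscr L$ is safe and satisfies (5).

**• Case $\rho=2$.** The blocks $A$ are traceless, so $\operatorname{adj}A=-A$ and (4) reads $B^HAB=0$.

First note what happens if all elements of $\mathscr Z$ are supported on the off-diagonal part of the first row and column. The first rows then form a real subspace $\Lambda\subset\mathbb C^{m-1}$. A complex basis of $\Lambda\cap i\Lambda$, together with a real basis of a complement in $\Lambda$, is independent over $\mathbb C$. A congruence therefore brings $\Lambda$ to $\mathbb C^a\oplus i\mathbb R^b\oplus0$, which is type V.

If $B$ is always zero, then either $\mathscr A$ contains all traceless matrices, which is type I, or it is orthogonal to a nonzero traceless matrix. Diagonalizing the latter shows that all $A$ have zero diagonal, which is type V.

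Otherwise, normalize to $A_0=\begin{pmatrix}0&i\\-i&0\end{pmatrix}$. Applying (4) to $Z+tZ_0$ gives $B^HA_0B=0$. This means that the two rows of $B$ are dependent over $\mathbb R$. Hence $B=x\lambda$, with $x\in\mathbb R^2$ and $\lambda$ a complex row. The matrices $[\Re B,\Im B]$ thus form a linear space of real matrices of rank at most one. Such a space has a common left factor or a common right factor.

If $x$ is common, rotate it to the first coordinate vector. Then $[A]_{1,1}=0$ whenever $B\ne0$, and hence always. Since $A$ is traceless, we obtain type V.

In the remaining case, $\lambda$ is common and $Z\mapsto x=(x_1,x_2)^T$ is a linear map onto $\mathbb R^2$. Write $\Re A=\begin{pmatrix}\alpha&\beta\\\beta&-\alpha\end{pmatrix}$. Then
$$\alpha(x_1^2-x_2^2)+2\beta x_1x_2=0$$
as a polynomial identity on $\mathscr Z$. So $x_1x_2$ divides the linear form $\alpha$, which forces $\alpha=\beta=0$. After a congruence bringing $\lambda$ to $(i,0,\dots,0)$, this is type III with $p=3$.

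**• Case $\rho\ge3$ and $\dim\mathscr L_0\ge2$.** By Lemma 4, a congruence on the first $\rho$ coordinates puts $\mathscr L_0$ in type II, III or IV with $p=\rho$. We still have $I\in\mathscr L$. Since $A_0$ is invertible, $\rho=2n\ge4$, and in type II both blocks have size $n$.

We first show that $\mathscr A_0=\{A:(A,0)\in\mathscr Z\}$ equals $\mathscr A$. By (7), $\mathscr A_0$ is closed under odd powers. It is therefore closed under inversion, since the inverse of a Hermitian matrix is an odd real polynomial in it. Differentiating the inverse gives $A^{-1}A'A^{-1}\in\mathscr A_0$ for $A,A'\in\mathscr A_0$ with $A$ invertible.

For $X\in\mathscr L_0$, (7) allows the choice $A'=AXAXA$. Thus $XAX\in\mathscr A_0$, and by density this holds for all $A\in\mathscr A_0$. Replacing $X$ by $I+tX$, we get

$$XA+AX\in\mathscr A_0\qquad(X\in\mathscr L_0,\ A\in\mathscr A_0).\tag{15}$$

In type II, (15) lets us multiply the upper right block of $A$ on the left by any element of $\mathbb H_n$. These matrices generate $\mathbb C^{n\times n}$ as a real algebra. Since the block of $A_0$ is invertible, $\mathscr A_0=\mathscr A$.

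In types III and IV, $\mathscr L_0$ and $i\mathscr A$ are the Hermitian and skew-Hermitian parts of the algebra $\mathfrak M$ of real $\rho\times\rho$, respectively quaternionic $n\times n$, matrices. Commutators of Hermitian elements span the skew-Hermitian part. Indeed, with matrix units $e_{jk}$ and $X_q=qe_{jk}+\bar qe_{kj}$, $j\ne k$, we have
$$[e_{jj},X_q]=qe_{jk}-\bar qe_{kj},\qquad[X_q,X_r]=(q\bar r-r\bar q)e_{jj}+(\bar qr-\bar rq)e_{kk}.$$
The matrices $M$ for which $A\mapsto MA+AM^H$ preserves $\mathscr A_0$ form a real Lie algebra. It contains $\mathscr L_0$ by (15), and hence all of $\mathfrak M$. For any $A\in\mathscr A$, the element $M=\frac12AA_0^{-1}\in\mathfrak M$ sends $A_0$ to $A$. Again $\mathscr A_0=\mathscr A$.

It follows that $\mathscr Z=\{(A,B):A\in\mathscr A,\ B\in\mathscr B\}$ for a real space $\mathscr B$. Moreover,

$$B^HAB=0,\qquad A^2B\in\mathscr B\qquad(A\in\mathscr A,\ B\in\mathscr B).\tag{16}$$

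The first relation follows from (4) and closure under inversion. The second is the part of $(A,B)^3\in\mathscr Z$ that has degree two in $A$. We conclude type by type.

- *Type II.* The squares $A^2$ include $\operatorname{diag}(xx^H,yy^H)$ for all unit vectors $x,y$. As $n\ge2$, they generate all complex block-diagonal matrices. So $\mathscr B$ consists of all matrices whose first $n$ rows lie in a complex subspace $\Lambda_1$ and whose last $n$ rows lie in a complex subspace $\Lambda_2$. The first relation in (16) forces $\Lambda_1=0$ or $\Lambda_2=0$. Thus $\mathscr L$ is congruent to type II.
- *Type III.* The squares include the projectors onto all real planes. As $\rho\ge4$, they generate all real matrices. So $\mathscr B$ consists of all matrices with rows in a real subspace $\Lambda$. The first relation in (16) forces $\dim_{\mathbb R}\Lambda\le1$. Thus $\mathscr L$ is congruent to type III, with $p=\rho$ or $p=\rho+1$.
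- *Type IV.* By (16), each column $b$ of $B$ satisfies $bb^H\in\mathscr L_0$. Elements of $\mathscr L_0$ have even complex rank, so $B=0$. Thus $\mathscr L$ is of type IV. ∎

### 8.3. Appendix C: proof of Lemma 5

Approximating a high-dimensional M-estimator by a sample covariance matrix is a known idea [20, 21]. We give a direct proof of the version needed here.

Take $R_{\rm e}=I$ and $\delta=\sqrt{m/N}$. Put $x_n=y_n$ under (H1) and $x_n=\sqrt m\,u_n$ under (H2). Let $S_0=N^{-1}\sum x_nx_n^H$.

**• The matrix $S_0$.** For a unit vector $a$, the variable $\xi_n=|a^Hx_n|^2$ has mean one and satisfies $\Pr(\xi_n>s)\le e^{-s/2}$. Bernstein's inequality and a net argument [17] give $\|S_0-I\|=O_P(\delta)$.

The independent centered matrices $X_n=x_nx_n^H-I$ satisfy $\mathbb E\langle X_n,B\rangle^2\le\|B\|_F^2$ for every $B\in\mathbb H_m$, and $\|X_n\|_F^2/m^2\to1$ in $L^1$. Hence $\operatorname{Tr}(S_0-I)=O_P(\delta)$. Also, $\sum_{n\ne k}\langle X_n,X_k\rangle$ is centered with variance $O(N^2m^2)$. Expanding the squared norm gives
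$$\|S_0-I\|_F^2=m\delta^2(1+o_P(1)).$$
Under (H1), $S=S_0$.

**• Comparison under (H2).** Equation (1) reads $S=N^{-1}\sum w_nx_nx_n^H$, with $0\le w_n\le(m+\nu)/(x_n^HS^{-1}x_n)$. The Cauchy–Schwarz inequality $(x_n^HS^{-1}x_n)(x_n^HSx_n)\ge m^2$ gives, entrywise,

$$w\le(1+\nu/m)\,\Omega w,\qquad\Omega_{nk}=\frac{|x_n^Hx_k|^2}{mN}.\tag{17}$$

Rescale $S$ and $w$ so that $\max_nw_n=1$. Set $\beta=m/N+\sqrt{\log N/N}$. Since $N\le m^2$, we have $\nu/m\le\nu\beta$.

Two bounds on $\Omega$ hold with probability tending to one. First, all its row sums are at most $1+C\beta$, by Bernstein's inequality and a union bound. Second, all entries of $\Omega^2$ are at least $1/(64N)$. For the latter, condition on $x_n$ and $x_k$. Since $\Pr(\xi_l<1/4)\le1/4$, each other index $l$ independently satisfies $\min(\Omega_{nl},\Omega_{lk})\ge1/(4N)$ with probability at least $1/2$. At least $N/4$ indices do so, except with probability $e^{-cN}$, and a union bound over $(n,k)$ applies.

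Iterate (17), and evaluate it at an index where $w_n=1$. We get
$$(1+\nu/m)^{-2}\le(1+C\beta)^2-\frac1{64N}\sum_k(1-w_k).$$
Thus $N^{-1}\sum_k(1-w_k)\le C\beta$. With $T=2\log(1/\beta)$, every unit vector $a$ satisfies
$$0\le a^H(S_0-S)a\le CT\beta+\frac1N\sum_k(\xi_k-T)_+.$$
The tail bound gives $\mathbb E\exp((\xi_k-T)_+/4)\le1+\beta$. So the last term exceeds $4\beta+24m/N$ with probability at most $e^{-6m}$. A union bound over a $1/4$-net yields
$$\|S_0-S\|=O_P\big(\beta\log(1/\beta)\big)=o_P(\delta).$$
The last equality holds because $\beta\log(1/\beta)\le\delta^2\log(\delta^{-2})+\delta(2\log m)^{3/2}/\sqrt m$.

**• Conclusion.** Under either assumption, a multiple of $S$ equals $I+\Theta$, with
$$\|\Theta\|=O_P(\delta),\qquad\operatorname{Tr}\Theta=o_P(m\delta),\qquad\|\Theta\|_F^2=m\delta^2(1+o_P(1)).$$
The normalizing factor $\operatorname{Tr}(I+\Theta)^{-1}/\operatorname{Tr}(I+\Theta)^{-2}$ is therefore $1+o_P(\delta)$. In spectral norm, $K=I-\Theta+o_P(\delta)$ and $G=\Theta+o_P(\delta)$. Hence $\varepsilon=O_P(\delta)$ and $v=(1+o_P(1))/N$. ∎
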